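# Exact Bayesian Generalization Error in Partial Concept Bottleneck Models with Unequal Numbers of Labels: When Does Partial CBM Outperform CBM?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept bottleneck model (PCBM) is a neural network in which some hidden units are supervised by concept labels. Hayashi and Sawada gave an upper bound of its real log canonical threshold (RLCT) for a three-layered linear network whose units are labeled on all data or on none. In this paper, every unit has its own number of labels, n^γ for an exponent γ, and the linear network may have any depth and any branching. We determine the learning coefficient and its multiplicity for every true parameter. The coefficient is an integral of explicit half-integers over the level sets of the exponents. Outside finitely many exponents, we also determine the generalization error of the output alone. For this error, PCBM is at least as good as the fully supervised model when concept labels are scarce, but it can be strictly worse when they are abundant.

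## 1 Introduction

A concept bottleneck model (CBM) makes a neural network interpretable by training a hidden layer to reproduce concepts supplied by humans (Koh et al., 2020). Annotation is expensive, and there are two ways to reduce it. One is to supervise only some hidden units, which gives PCBM (Sawada & Nakamura, 2022). The other is to annotate only some of the data (Debole et al., 2026; Park, 2026).

Hayashi & Sawada (2024) studied the first way. Consider $y=ABx$ with $N$ inputs, $M$ outputs, $H_1$ unsupervised (tacit) hidden units and $H_2$ supervised (explicit) ones. Write $A=[A_1,A_2]$ and $B=[B_1;B_2]$ accordingly, and mark true values by a superscript $0$. Their main theorem is
$$
\lambda_{\mathrm P}\le \lambda_{\mathrm R}\bigl(M,H_1,N,\operatorname{rank}A_1^0B_1^0\bigr)+\frac{H_2(M+N)}2, \tag{1}
$$
where $\lambda_{\mathrm P}$ and $\lambda_{\mathrm R}$ are the RLCTs of PCBM and of reduced rank regression. They concluded that PCBM generalizes better than CBM.

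Even the exact value of $\lambda_{\mathrm P}$ would leave two questions open. First, an RLCT describes a single sample size, so it does not cover concepts that are labeled far less or far more often than the output. Second, it measures the joint error of outputs and concepts, and CBM has more concepts to predict than PCBM. It does not tell us which model predicts the output better.

We address both questions by giving unit $j$ its own number $n^{\gamma_j}$ of labels. For any tree-shaped linear network and any true parameter, we prove that the coefficient of $\log n$ in the free energy is
$$
\lambda(\gamma)=\int_0^\infty \Lambda(\{j:\gamma_j>x\})\,dx
$$
for an explicit set function $\Lambda$. We also determine the coefficient of $\log\log n$. The increments of $\Lambda$ give the generalization errors of separate groups of units. Inequality (1) follows from the case of three layers and equal exponents.

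Section 2 reviews earlier work and section 3 fixes the framework. Section 4 states the results, section 5 discusses their consequences, and section 6 concludes. The proofs are in appendices A and B.

## 2 Related Works

Singular learning theory expresses the free energy and the generalization error through the RLCT (Watanabe, 2009). For linear networks without concepts, the RLCT was determined by Aoyagi & Watanabe (2005) for three layers and by Aoyagi (2024) for any depth. Pepin Lehalleur & Rimányi (2024) identified it with half of a codimension and described it by a quadratic integer program. Our function $\Lambda$ is a program of the same kind. Local coefficients of linear networks are treated by Hitchcock & Hoogland (2025) and in arXiv:2612.21638.

The closest works are Hayashi & Sawada (2023), on three-layered CBM and its multitask counterpart, and Hayashi & Sawada (2024), which proves (1). All of these studies have one sample size. Thresholds of several ideals at once are studied in complex algebraic geometry as LCT-polytopes (Libgober & Mustață, 2011).

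Two steps of our proofs use known ideas. Lemma A.3 applies the monotone selection argument of Topkis (1978). Appendix B adapts Watanabe's integration by parts in resolved coordinates to several sample sizes.

## 3 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### 3.1 Framework of Bayesian Inference

Each unit $j$ of a linear network computes $p_j(w)x$, where $x\in\mathbb R^N$ and the row vector $p_j(w)$ is polynomial in the parameter $w\in\mathbb R^d$. Let $w^0$ be the true parameter. We call $p_j^0=p_j(w^0)$ the *target* of unit $j$.

Each unit has an exponent $\gamma_j\ge0$. The nonempty set $\mathcal A=\{j:\gamma_j>0\}$ consists of the *annotated* units, which may be concepts or outputs. For $j\in\mathcal A$ we observe
$$
Y_{ij}=p_j^0X_i+\xi_{ij},\qquad 1\le i\le n_j:=\lceil n^{\gamma_j}\rceil ,
$$
where the real number $n$ tends to infinity. The noises $\xi_{ij}$ are independent standard normal variables. The inputs $X_i$ are i.i.d., bounded and independent of the noises, and $\Gamma=\mathbb E[XX^\top]$ is positive definite.

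The statistical model replaces $p_j^0$ by $p_j(w)$. The prior $\varphi$ is smooth and compactly supported. It is positive on a sufficiently large closed ball about the origin, whose radius depends only on the architecture and $w^0$.

The normalized free energy $F_n$ is minus the logarithm of the ratio of the marginal likelihood to the true likelihood. For $T\subset\mathcal A$, the generalization error $G_n^T$ is the Kullback–Leibler divergence from the true distribution of the labels in $T$ to their Bayesian predictive distribution, averaged over a new input.

### 3.2 Singular Learning Theory

**Definition 3.1 (RLCT with Exponents).** We call $\lambda(\gamma)$ the RLCT with exponents $\gamma$, and $m(\gamma)$ its multiplicity, if
$$
\int \exp\Bigl(-\frac12\sum_{j\in\mathcal A}n_j\|p_j(w)-p_j^0\|^2\Bigr)\varphi(w)\,dw\asymp n^{-\lambda(\gamma)}(\log n)^{m(\gamma)-1}.
$$

If every $\gamma_j$ is $0$ or $1$, these are the usual RLCT and multiplicity (Watanabe, 2009). We use two known theorems. The first is written as a minimum rather than by cases.

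**Theorem 3.1 (Aoyagi & Watanabe, 2005).** The RLCT of reduced rank regression with $H$ hidden units and true rank $r$ is
$$
\lambda_{\mathrm R}(M,H,N,r)=\tfrac12r(M+N-r)+\lambda_{\mathrm R}(M-r,H-r,N-r,0),
$$
where
$$
\lambda_{\mathrm R}(M,H,N,0)=\tfrac12\min_{k\in\{0,\dots,\min(H,N)\}}\{Mk+(H-k)(N-k)\}.
$$

**Theorem 3.2 (Simultaneous Resolution; Hironaka, 1964; see Watanabe, 2009).** Let $\Delta_I$ be finitely many nonzero polynomial maps on $\mathbb R^d$. There are finitely many analytic charts $g:[0,1]^d\to\mathbb R^d$, each injective outside a null set, in which
$$
\Delta_I(g(u))=u^{k_I}a_I(u),\qquad |\det g'(u)|\asymp u^{h-\mathbf 1}.
$$
Here $k_I\ge0$ and $h\ge\mathbf 1$ are multi-indices, and $a_I$ is analytic and nowhere zero. Moreover, for every integrable $f$,
$$
\int f\varphi\,dw=\sum_g\int f(g(u))\,\psi_g(u)\,u^{h-\mathbf 1}du,
$$
where $\psi_g\ge0$ is smooth and vanishes near the faces $u_i=1$.

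## 4 Main Theorem

The layers of the network are the vertices of a finite rooted tree. The root $o$ is the input, with $H_o=N$ and $P_o=I_N$. Every other layer $v$ has $H_v\ge1$ units, a parent $v^-$, and a weight $W_v\in\mathbb R^{H_v\times H_{v^-}}$. Put $P_v=W_vP_{v^-}$. The vectors $p_j$ are the rows of these matrices. A tree without branching is a deep linear network, and branches represent separate heads for concepts or tasks.

For $S\subset\mathcal A$, let $S_v$ be the set of units of $S$ in layer $v$. Define
$$
U_v(S)=\operatorname{span}\{p_j^0:j\in S_v\},\qquad E_v(S)=U_v(S)+\sum_{u:\,u^-=v}E_u(S).
$$
Thus $E_v(S)$ is spanned by the targets of $S$ in $v$ and its descendants. Put
$$
s_v(S)=\dim U_v(S),\qquad e_v(S)=\dim E_v(S),\qquad \rho_v=e_v(\mathcal A).
$$

**Definition 4.1.** Let $\mathcal K(S)$ be the set of integer vectors $\kappa=(\kappa_v)$ with $\kappa_o=N$ and
$$
\rho_v\le\kappa_v\le\min\{\kappa_{v^-},\ H_v-|S_v|+s_v(S)\}\qquad(v\ne o).
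$$
Define
$$
\phi_v(S,\kappa)=|S_v|\,\kappa_v+\bigl(H_v+e_v(S)-\kappa_v\bigr)(\kappa_{v^-}-\kappa_v),
$$
$$
\Phi_S(\kappa)=\sum_{v\neq o}\phi_v(S,\kappa),\qquad \Lambda(S)=\frac12\min_{\kappa\in\mathcal K(S)}\Phi_S(\kappa).
$$
Let $\mathcal M(S)$ be the set of minimizers, ordered coordinatewise.

The set $\mathcal K(S)$ is nonempty because it contains $(\operatorname{rank}P_v^0)_v$. The choice $\kappa_v=\min(\kappa_{v^-},H_v)$ shows that $\Lambda(\emptyset)=0$. Note that $\Lambda$ depends on $\mathcal A$ through the lower limits $\rho_v$.

**Theorem 4.1 (Main Theorem).** Let $t_1<\dots<t_q$ be the distinct positive exponents. Put $t_0=0$ and $S^a=\{j:\gamma_j\ge t_a\}$. For every tree, all widths and every true parameter,
$$
\lambda(\gamma)=\sum_{a=1}^q(t_a-t_{a-1})\,\Lambda(S^a)=\int_0^\infty\Lambda(\{j:\gamma_j>x\})\,dx, \tag{2}
$$
$$
m(\gamma)=1+\max\sum_{a=1}^q(|\mathcal C_a|-1).
$$
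The maximum is over nonempty chains $\mathcal C_a\subset\mathcal M(S^a)$ with $\max\mathcal C_a\le\min\mathcal C_{a+1}$ for $a<q$. Such chains always exist.

The theorem is proved in appendix A. Its statistical meaning is given by the next result, proved in appendix B.

**Theorem 4.2 (Free Energy and Bayesian Generalization Error).** The free energy satisfies
$$
F_n=\lambda(\gamma)\log n-(m(\gamma)-1)\log\log n+O_p(1).
$$
Let the units of a nonempty set $T\subset\mathcal A$ have a common exponent $t>0$, and fix the other exponents. Put $n_T=\lceil n^t\rceil$ and $S=\{j:\gamma_j>t\}$. Then, for all but finitely many $t$,
$$
\mathbb E[G_n^T]=\frac{\Lambda(S\cup T)-\Lambda(S)}{n_T}+o\Bigl(\frac1{n_T}\Bigr). \tag{3}
$$

## 5 Discussion

We discuss the form of the formula, the three-layered case, the comparison of PCBM with CBM, and the remaining problems.

First, (2) says that each scale of accuracy can be optimized separately. This is false for general singular models. Take $p_1=w$ and $p_2=w^2$ with $w^0=0$ and $0<\gamma_1<\gamma_2$. Then $\lambda(\gamma)=\max(\gamma_1/2,\gamma_2/4)$, whereas integrating the ordinary RLCTs gives the larger value $(\gamma_1+\gamma_2)/4$. The formula is also easy to evaluate. Since $\phi_v$ involves only $\kappa_v$ and $\kappa_{v^-}$, dynamic programming computes $\Lambda(S)$ from the dimensions above in $O(N^2)$ operations per layer.

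Second, three layers give a closed form. Let $y=ABx$ have $H$ hidden units, let $J$ be the set of annotated ones, and let the output units $\mathcal Y$ have exponent $1$. For $S\subset J$, let $B_S^0$ consist of the corresponding rows of $B^0$, and put
$$
s(S)=\operatorname{rank}B_S^0,\qquad r(S)=\operatorname{rank}[B^0_S;A^0B^0]-s(S),\qquad \rho=s(J)+r(J).
$$

**Corollary 5.1 (Three Layers).** We have $\Lambda(S)=|S|N/2$ and $\Lambda(S\cup\mathcal Y)=|S|N/2+\mu(S)$, where
$$
\mu(S)=\frac{M\rho+r(S)(N-\rho)}2+\lambda_{\mathrm R}\bigl(M-r(S),\ H-|S|+s(S)-\rho,\ N-\rho,\ 0\bigr).
$$
Consequently,
$$
\lambda(\gamma)=\frac N2\sum_{j\in J}\gamma_j+\int_0^1\mu(\{j\in J:\gamma_j>x\})\,dx.
$$

*Proof.* Let $\kappa$ be the coordinate of the hidden layer. Its term equals $|S|N+(H-|S|+e-\kappa)(N-\kappa)$.

Without $\mathcal Y$ we have $e=s(S)$, and the largest admissible ranks make both this product and the output term zero.

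With $\mathcal Y$ we have $e=s(S)+r(S)$. The output coordinate must equal $\operatorname{rank}A^0B^0$, so the output term is $M\kappa$. Substitute $\kappa=\rho+k$ and apply Theorem 3.1. ∎

In the setting of (1), every concept has exponent $1$. With $s=s(J)$ and $r=r(J)$, the corollary becomes
$$
\lambda_{\mathrm P}=\lambda_{\mathrm R}(M,H_1,N-s,r)+\frac{H_2N+sM}2 .
$$
This implies (1), because $s\le H_2$ and restricting $A_1B_1-A_1^0B_1^0$ to $\ker B_2^0$ cannot increase its norm. For $M=N=10$, $H_1=H_2=5$ and a generic true parameter, the exact value is $75$, while (1) gives $87.5$. This special case can also be reached from Theorem 3.1 by eliminating $B_2$. The main content of Theorem 4.1 lies in unequal exponents.

Third, we can now compare PCBM and CBM on the same prediction task.

**Corollary 5.2 (Error of the Output).** Let the output have $n$ labels and each annotated concept $\lceil n^\gamma\rceil$ labels. The following statements hold for all but finitely many $\gamma>0$.

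1. If $\gamma<1$, then in any tree $\lim n\,\mathbb E[G_n^{\mathcal Y}]$ is nondecreasing in the set of annotated concepts.
2. If $\gamma>1$ and the network is three-layered with $\operatorname{rank}A^0B^0=H$, then
$$
\lim n\,\mathbb E[G_n^{\mathcal Y}]=\frac{MH+H_1(N-H)}2 .
$$
Hence CBM, for which $H_1=0$, is strictly better than PCBM with $H_1>0$ whenever $N>H$.

*Proof.* Take $n^\gamma$ as the basic scale and apply (3) with $t=1/\gamma$. In case 1 the limit is $\Lambda(\mathcal Y)$. Annotating more concepts can only raise the limits $\rho_v$, and it leaves $\Phi_{\mathcal Y}$ unchanged. In case 2 the limit is $\mu(J)$, with $s(J)=H_2$, $r(J)=H_1$ and $\rho=H$. ∎

Thus scarce concept labels never improve the leading term of the output error, and they can worsen it by keeping the posterior away from the most singular parameters. For example, let $M=N=H=4$, $A^0=0$, $B^0=I$ and $\gamma<1$. The limit is $6$ without concepts, $13/2$ with three concepts, and $8$ with four.

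Lastly, some problems remain. We have not identified the finite exceptional set in (3). In particular, we do not claim (3) when a unit outside $T$ also has exponent $t$. Theorem 4.1 and the free energy expansion have no exceptional exponents. Nonlinear activations and branches that merge again are not covered.

## 6 Conclusion

We determined the RLCT and its multiplicity for tree-shaped linear PCBMs in which each unit has its own number of labels. We derived the free energy and, outside finitely many exponents, the generalization error of each group of units. Whether PCBM predicts the output better than CBM depends on how many concept labels are available.

## A Proof of Main Theorem

We classify parameters by the numerical rank of every $P_v$ at every scale $2^{-k}$, and we compute the volume of each class one layer at a time. We then show that the best ranks at different scales are compatible.

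Give each $j\in\mathcal A$ an integer *level* $\ell_j\ge\ell_0$, where $\ell_0$ is a large constant. The other units have level $0$. Put $L=\max_j\ell_j$ and $S(k)=\{j:\ell_j\ge k\}$ for $1\le k\le L$. Implied constants never depend on the levels.

A *path* is a sequence $\kappa(1)\le\dots\le\kappa(L)$ with $\kappa(k)\in\mathcal K(S(k))$. For a nondecreasing integer function $c$ on $\{1,\dots,L\}$, put $c_i^*=\#\{k:c(k)<i\}$. Thus
$$
k\le c_i^*\iff c(k)<i .
$$

We need two properties of a matrix $P$ with $N$ columns.

- $P$ has *type* $c$ if its singular values, padded with zeros, satisfy $\max(\sigma_i(P),2^{-L})\asymp2^{-c_i^*}$ for all $i$. We use this term for matrices of other sizes as well.
- $P$ *reaches* $v$ if, for each annotated unit $j$ in $v$ or its descendants, there is a row vector $a$ with $\|a\|\lesssim1$ and $\|aP-p_j^0\|\lesssim2^{-\ell_j}$.

**Lemma A.1.** Fix a path and a layer $v\ne o$. Suppose that $P\in\mathbb R^{H_{v^-}\times N}$ has type $\kappa_{v^-}(\cdot)$ and reaches $v$, with implied constants $C_1$. Let $\Omega$ be the set of $W\in\mathbb R^{H_v\times H_{v^-}}$ for which the following hold with implied constants $C_2$:

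- $\|W\|\lesssim1$;
- $Q=WP$ has type $\kappa_v(\cdot)$ and reaches $v$;
- each annotated row $q_j$ of $Q$ satisfies $\|q_j-p_j^0\|\lesssim2^{-\ell_j}$.

If $\ell_0$ is large in terms of $C_1$ and $C_2$, then, uniformly in $P$ and the path,
$$
\operatorname{vol}\Omega\lesssim 2^{-\sum_k\phi_v(S(k),\kappa(k))}.
$$
The reverse inequality also holds if $C_2$ is large in terms of $C_1$.

*Proof.* Write $H=H_v$, $r=\rho_v$, $s(k)=s_v(S(k))$ and $e(k)=e_v(S(k))$. Put
$$
z(k)=|S(k)_v|-s(k),\quad h(k)=H-r-z(k),\quad b(k)=\kappa_{v^-}(k)-r,\quad c(k)=\kappa_v(k)-r.
$$
The functions $h,b,c$ are nondecreasing, and $0\le c\le\min(h,b)$.

Every linear change below is bounded and has a bounded inverse. It therefore affects only constants, in both directions. The same is true of changing $P$ by $O(2^{-L})$.

*Step 1: the targets.* Two flags in a vector space have a common adapted basis. Hence $E_v(\mathcal A)$ has a basis $f_1,\dots,f_r$ such that
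$$
U_v(S(k))=\operatorname{span}\{f_i:\alpha_i\ge k\},\qquad E_v(S(k))=\operatorname{span}\{f_i:\beta_i\ge k\},
$$
where $0\le\alpha_i\le\beta_i\le L$ and $\beta_i\ge\ell_0$. Only finitely many flags occur, so all bases in this step can be taken from a fixed finite list. Choose input coordinates in which the $f_i$ are the first $r$ unit vectors. Reaching $v$ now means approximating each $f_i$ within $O(2^{-\beta_i})$ by a bounded combination of rows.

The map $a\mapsto\sum_ja_jp_j^0$ sends $\mathbb R^{S(k)_v}$ onto $U_v(S(k))$. Lift each $f_i$ with $\alpha_i\ge1$ to $\mathbb R^{S(\alpha_i)_v}$, and add a basis of the kernel adapted to the subspaces $\mathbb R^{S(k)_v}$. The result is a basis adapted to these subspaces, so passing to it preserves the tolerances up to constants.

We may therefore assume that one annotated row has target $f_i$ and level $\alpha_i$ for each $\alpha_i\ge1$, and that the other annotated rows have target $0$. Exactly $z(k)$ of the latter have level at least $k$.

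*Step 2: the matrix $P$.* There is a bounded matrix $A$ such that row $i$ of $AP$ is $f_i+O(2^{-\beta_i})$. Let $R$ be $I_N$ with its first $r$ rows replaced by $AP$. Then $R=I+O(2^{-\ell_0})$, and $R^{\pm1}$ moves a bounded vector of $E_v(S(k))$ by $O(2^{-k})$. Replacing $P$ by $PR^{-1}$, we may assume that $AP=[I_r,0]$.

Complete the rows of $A$ by an orthonormal basis of the left kernel of the first $r$ columns of $P$. The resulting square matrix has a bounded inverse and makes $P$ block diagonal. Apply a singular value decomposition to the second block, a perturbation of size $O(2^{-L})$, and a bounded rescaling. We obtain
$$
P=\operatorname{diag}\bigl(I_r,\,2^{-b_1^*},\dots,2^{-b_{b(L)}^*},\,0\bigr).
$$
Thus $Q=[Q_1,Q_2,0]$, and the unused columns of $W$ contribute a constant factor to the volume.

The block $Q_1$ carries Lebesgue measure. An entry in column $i$ of $Q_2$ has density $2^{b_i^*}$ on an interval of length $\asymp2^{-b_i^*}$. Confining this entry to an interval of length $O(2^{-p})$, where $0\le p\le L$, leaves measure at most of order
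$$
2^{-(p-b_i^*)_+}=2^{-\#\{k\le p\,:\ i\le b(k)\}}. \tag{4}
$$

*Step 3: the block $Q_1$.* Its annotated rows must be within $O(2^{-\ell_j})$ of their targets. Reaching $v$ forces it to have a bounded left inverse $Q_1^+$. These conditions have volume
$$
\asymp2^{-\sum_k r\,(z(k)+s(k))}. \tag{5}
$$
For the lower bound, $h(1)\ge0$ says that there are at least $r-s(1)$ unannotated rows. They can be placed near the missing vectors $f_i$.

Fix such a $Q_1$, and let $\tilde Q_1$ be obtained by replacing its annotated rows by their targets. Then $\tilde Q_1=(I+\Theta)Q_1$ with $\Theta=(\tilde Q_1-Q_1)Q_1^+$. Row $j$ of $\Theta$ is $O(2^{-\ell_j})$ if $j$ is annotated and zero otherwise. The same holds for $(I+\Theta)^{-1}-I$. Multiplication by $I+\Theta$ therefore preserves the tolerances on $Q_2$.

Bounded operations that change only unannotated rows, followed by a permutation, now bring $[Q_1,Q_2]$ to the form
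$$
\begin{pmatrix}I_r&Y\\0&Z\end{pmatrix}.
$$
Order the rows of $Z$ by increasing level, so that row $j$ has level $h_j^*$. The remaining conditions are:

- **(i)** $\|Z_j\|\lesssim2^{-h_j^*}$ for each row $j$, and $Z$ has type $c$.
- **(ii)** $\|Y_i\|\lesssim2^{-\alpha_i}$ for each row $i$, and $Y_i$ is within $O(2^{-\beta_i})$ of the ellipsoid $\{aZ:\|a\|\lesssim1\}$.

*Step 4: the block $Y$.* Fix $Z$ satisfying (i). Consider the part of the ellipsoid within $O(2^{-\alpha_i})$ of the origin. Its covering and packing numbers at scale $2^{-\beta_i}$ are of order
$$
\prod_l\max\bigl(1,2^{\beta_i-\max(\alpha_i,c_l^*)}\bigr)=2^{\sum_{\alpha_i<k\le\beta_i}c(k)}.
$$
By (4), a ball of radius $\asymp2^{-\beta_i}$ has measure $\lesssim2^{-\sum_{k\le\beta_i}b(k)}$. For large $C_2$ this order is attained at the centers $aZ$ with $\|a\|\le1$, because they obey the same column bounds as $Z$ up to a constant. Multiplying over $i$, we see that (ii) has measure
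$$
\asymp2^{-\sum_k\{e(k)b(k)-(e(k)-s(k))c(k)\}}. \tag{6}
$$

*Step 5: the block $Z$.* We show that (i) has measure
$$
\asymp2^{-\sum_k\{z(k)b(k)+(h(k)-c(k))(b(k)-c(k))\}}. \tag{7}
$$

For the upper bound, perform Gaussian elimination with complete pivoting and fix one of the finitely many pivot orders. The pivots $\pi_l$ are nonzero almost everywhere and satisfy $|\pi_{l+1}|\le2|\pi_l|$. The triangular factors have unit diagonal and entries bounded by $1$. Hence $|\pi_l|\asymp\sigma_l(Z)\lesssim2^{-c_l^*}$.

Call the positions removed at step $l$ the $l$-th *hook*. At a position $(j,i)$ of this hook, the Schur complement equals $Z_{ji}$ minus a function of the earlier hooks, and its modulus is at most $|\pi_l|$. Given the earlier hooks, $Z_{ji}$ is therefore confined to an interval of length $O(2^{-\max(c_l^*,h_j^*)})$.

Apply Fubini's theorem and (4). Position $(j,i)$ contributes a factor $1/2$ at scale $k$ if $i\le b(k)$ and either $j>h(k)$ or $l>c(k)$. The rows $j>h(k)$ give $z(k)b(k)$ positions. In the remaining $h(k)\times b(k)$ rectangle, at least $(h(k)-c(k))(b(k)-c(k))$ positions avoid the first $c(k)$ pivot rows and columns. This proves the upper bound.

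For the lower bound, take the pivots on the diagonal in their natural order. Use the Schur complement entries on the hooks as coordinates. This change is triangular and has Jacobian $1$. Require
$$
\tfrac12\,2^{-c_l^*}\le\pi_l\le2^{-c_l^*},
$$
and bound each other coordinate $(j,i)$ of hook $l$ by $2^{-\max(c_l^*,h_j^*,b_i^*)}$. Since $c_l^*\ge\max(h_l^*,b_l^*)$, the preceding count is exact for this box, so the box has the measure in (7).

The triangular factors again have entries bounded by $1$, so $Z$ has type $c$. The contribution of hook $l$ to $Z_{ji}$ is at most
$$
2\cdot2^{\,c_l^*-\max(c_l^*,h_j^*)-\max(c_l^*,b_i^*)}\le2\cdot2^{-\max(h_j^*,b_i^*)}.
$$
Hence the row and column bounds hold, and (7) follows.

Finally, add the exponents of (5), (6) and (7) at scale $k$:
$$
r(z+s)+eb-(e-s)c+zb+(h-c)(b-c)=(z+s)(r+c)+(H+e-r-c)(b-c).
$$
The right-hand side is $\phi_v(S(k),\kappa(k))$. ∎

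For a ball $\mathcal W$ about the origin, define
$$
V(\ell)=\operatorname{vol}\{w\in\mathcal W:\|p_j(w)-p_j^0\|\le2^{-\ell_j}\text{ for all }j\in\mathcal A\},\qquad
\Sigma(\ell)=\sum_{\text{paths}}2^{-\sum_k\Phi_{S(k)}(\kappa(k))}.
$$
Let $\ell+p$ mean that every annotated level is raised by the integer $p\ge0$. Repeating the first term of a path $p$ more times gives
$$
\Sigma(\ell+p)\ge2^{-Cp}\,\Sigma(\ell). \tag{8}
$$

**Lemma A.2.** If $\mathcal W$ is sufficiently large and $\ell_0$ is large in terms of $\mathcal W$, then $V(\ell)\asymp\Sigma(\ell)$ uniformly in $\ell$.

*Proof.* Let $w$ be counted in $V(\ell)$. Both $P_v$ and $P_{v^-}$ reach $v$, since the weights are bounded. In particular, the first $\rho_v$ singular values of $P_v$ are of order $1$. Choose constants with $C_o=1$, $C_v\ge\sqrt{H_v}$ and $C_v\ge C_{v^-}\sup_{\mathcal W}\|W_v\|$. Put $\kappa_o(k)=N$ and
$$
\kappa_v(k)=\max\bigl(\rho_v,\ \#\{i:\sigma_i(P_v)>C_v2^{-k}\}\bigr).
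$$
Then $P_v$ has type $\kappa_v(\cdot)$, and $\kappa_v(k)\le\kappa_{v^-}(k)$.

Replacing the rows in $S(k)_v$ by their targets moves $P_v$ by at most $\sqrt{H_v}\,2^{-k}$. The resulting matrix has rank at most $H_v-|S(k)_v|+s_v(S(k))$. Hence $\kappa(\cdot)$ is a path. For each path, integrate over the weights from the leaves to the root, using Lemma A.1. This gives $V(\ell)\lesssim\Sigma(\ell)$.

Conversely, fix a path. The matrix $P_o=I$ has type $N$ and reaches every layer, and a matrix that reaches $v$ reaches its children. Choose the weights from the root to the leaves by the lower bound of Lemma A.1. We obtain a set of volume $\gtrsim2^{-\sum_k\Phi_{S(k)}(\kappa(k))}$ inside a fixed ball. On this set $\|p_j-p_j^0\|\le2^{p-\ell_j}$ for all $j\in\mathcal A$, with a constant $p$.

The singular values of $P_v$ determine each $(\kappa_v)_i^*$ up to $O(1)$. The sets for different paths therefore have bounded overlap. Applying the construction to $\ell+p$ and using (8) gives $V(\ell)\gtrsim\Sigma(\ell+p)\gtrsim\Sigma(\ell)$. ∎

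A path must be nondecreasing, so it is not yet clear that it can minimize the cost at every scale. The next lemma shows that it can. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma A.3.** If $S'\subset S$, $\kappa\in\mathcal M(S)$ and $\kappa'\in\mathcal M(S')$, then $\kappa\vee\kappa'\in\mathcal M(S')$.

*Proof.* Collecting the terms that depend on $S$, we have
$$
\Phi_S(\kappa)=\Phi_\emptyset(\kappa)+\sum_{v\ne o}\nu_v(S)\kappa_v+N\sum_{v:\,v^-=o}e_v(S),
$$
where
$$
\nu_v(S)=|S_v|+\sum_{u:\,u^-=v}e_u(S)-e_v(S).
$$
This is the dimension of the kernel of the natural surjection
$$
\mathbb R^{S_v}\oplus\bigoplus_{u:\,u^-=v}E_u(S)\longrightarrow E_v(S).
$$
The map for $S'$ is a restriction of the map for $S$. Hence $\nu_v(S')\le\nu_v(S)$.

Likewise $|S'_v|-s_v(S')\le|S_v|-s_v(S)$. It follows that $\kappa\wedge\kappa'\in\mathcal K(S)$ and $\kappa\vee\kappa'\in\mathcal K(S')$.

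The only mixed terms of $\Phi_{S'}$ are $-\kappa_v\kappa_{v^-}$, so $\Phi_{S'}$ is submodular in $\kappa$. Therefore
$$
\Phi_{S'}(\kappa\vee\kappa')-\Phi_{S'}(\kappa')\le\Phi_{S'}(\kappa)-\Phi_{S'}(\kappa\wedge\kappa')\le\Phi_S(\kappa)-\Phi_S(\kappa\wedge\kappa')\le0 .\qquad∎
$$

*Proof of Theorem 4.1.* Let $\lambda$ and $m$ be the claimed values, and put $v_n=n^{-\lambda}(\log n)^{m-1}$. Take $\ell_j=\lceil\frac12\gamma_j\log_2n\rceil$. The scales form $q$ consecutive blocks. On block $a$ we have $S(k)=S^a$, and its length is
$$
L_a=\tfrac12(t_a-t_{a-1})\log_2n+O(1).
$$

A path is determined by the chain of values it takes in each block and by the time it spends at each value. Fix one of the finitely many choices of chains, and sum over the times.

Each step outside $\mathcal M(S^a)$ carries an extra factor of at most $1/2$. If the chain in block $a$ contains $i\ge1$ minimizers, that block contributes $\asymp2^{-2\Lambda(S^a)L_a}L_a^{i-1}$. If it contains none, the contribution is smaller by a power of $n$.

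By Lemma A.3, some choice of chains contains a minimizer in every block. Deleting the other values from such chains preserves their order. Hence $\Sigma(\ell)\asymp v_n$.

Put $\eta_j=\sqrt{n_j}\,(p_j(w)-p_j^0)$ and $\eta=(\eta_j)_{j\in\mathcal A}$. Lemma A.2 and (8) give
$$
v_n\lesssim\operatorname{vol}\{w\in\mathcal W:\|\eta\|\le R\}\lesssim R^Cv_n\qquad(R\ge1). \tag{9}
$$
For the upper bound, the lemma applies as long as the levels, lowered by $\log_2R+O(1)$, remain at least $\ell_0$. For larger $R$ we have $R\gtrsim n^{t_1/2}$, and the bound is trivial once $C$ is large.

Summing over the shells $R\le\|\eta\|<R+1$ gives $\int e^{-\|\eta\|^2/2}\varphi\,dw\asymp v_n$. ∎

## B Proof of Theorem 4.2

*Step 1: the free energy.* Put
$$
\Gamma_j=\frac1{n_j}\sum_{i\le n_j}X_iX_i^\top,\qquad \zeta_j=\frac1{\sqrt{n_j}}\sum_{i\le n_j}\xi_{ij}X_i .
$$
Given the inputs, the $\zeta_j$ are independent with laws $N(0,\Gamma_j)$. We have
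$$
e^{-F_n}=\int e^{-\mathcal H}\varphi\,dw,\qquad \mathcal H=\sum_{j\in\mathcal A}\bigl(\tfrac12\eta_j\Gamma_j\eta_j^\top-\eta_j\zeta_j\bigr).
$$
By Hoeffding's inequality, $\Gamma/2\preceq\Gamma_j\preceq2\Gamma$ for all $j$, except with probability smaller than any power of $1/n$. The error $G_n^T$ is bounded, by convexity of the divergence. We may therefore restrict everything to this event.

On it, $c\|\eta\|^2-C\|\zeta\|^2\le\mathcal H\le C\|\eta\|^2+C\|\zeta\|^2$ for constants $c,C>0$. By (9),
$$
|F_n+\log v_n|\lesssim1+\|\zeta\|^2,
$$
which proves the first assertion.

The same estimates bound the posterior probability of $\|\eta\|>R$ by $Ce^{C\|\zeta\|^2-cR^2}$, with new constants. Writing $\langle\cdot\rangle$ for the posterior mean, we obtain
$$
\langle\|\eta\|^p\rangle\lesssim(1+\|\zeta\|)^p\qquad\text{for each fixed }p>0. \tag{10}
$$

*Step 2: reduction to a posterior mean.* For a new input $x$ and a new noise vector $\xi$, put
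$$
\delta=n_T^{-1/2}(\eta_jx)_{j\in T},\qquad \mathcal R=\bigl\langle e^{\xi\cdot\delta-\|\delta\|^2/2}\bigr\rangle .
$$
The vector $\delta$ is uniformly bounded, and $G_n^T=\mathbb E_{x,\xi}[\mathcal R-1-\log\mathcal R]$. The integrand differs from $\frac12(\mathcal R-1)^2$ by $O(|\mathcal R-1|^3+|\log\mathcal R|^3)$. The mean of this remainder over $\xi$ is $O(\langle\|\delta\|^3\rangle)$, by Jensen's inequality and
$$
\langle\xi\cdot\delta-\|\delta\|^2/2\rangle\le\log\mathcal R\le\mathcal R-1.
$$
If $\delta'$ is an independent posterior copy of $\delta$, then
$$
\mathbb E_\xi(\mathcal R-1)^2=\langle e^{\delta\cdot\delta'}\rangle-1=\|\langle\delta\rangle\|^2+O(\langle\|\delta\|^3\rangle).
$$
Using (10) and $\Gamma_j\to\Gamma$, we get
$$
2n_T\,\mathbb E[G_n^T]=\sum_{j\in T}\mathbb E\bigl[\langle\eta_j\rangle\Gamma_j\langle\eta_j\rangle^\top\bigr]+o(1).
$$
Gaussian integration by parts in $\zeta_j$ gives
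$$
\mathbb E[\langle\eta_j\rangle\zeta_j]=\mathbb E\bigl[\langle\eta_j\Gamma_j\eta_j^\top\rangle-\langle\eta_j\rangle\Gamma_j\langle\eta_j\rangle^\top\bigr].
$$
Therefore
$$
2n_T\,\mathbb E[G_n^T]=\mathbb E\langle\mathcal E\rangle+o(1),\qquad \mathcal E=\sum_{j\in T}(\eta_j\Gamma_j\eta_j^\top-\eta_j\zeta_j).
$$

Regard $\lambda$ as a function of $t$. By (2), $\lambda'(t)=\Lambda(S\cup T)-\Lambda(S)$ whenever $t$ differs from the other exponents. In view of (10), it remains to prove that $\langle\mathcal E\rangle\to2\lambda'(t)$ uniformly for bounded $\zeta$.

*Step 3: the charts.* Partition $\mathcal A$ into blocks $I$, namely $T$ and the remaining single units. Apply Theorem 3.2 to $\Delta_I=(p_j-p_j^0)_{j\in I}$. The charts do not depend on $t$. To a chart $g$ associate the linear program
$$
2\lambda_g(t)=\min\{h\cdot z:\ z\ge0,\ k_I\cdot z\ge\gamma_I\text{ for all }I\}.
$$
Its value is piecewise linear in $t$, or infinite. In the finite case, its set of minimizers is a bounded polytope $\mathcal F$. Call a constraint *tight* if it is an equality on all of $\mathcal F$.

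Put $u_i=e^{-z_i}$ and $L=\frac12\log n$. Then $\|\eta_I\|\asymp e^{\gamma_IL-k_I\cdot z}$ and $u^{h-\mathbf 1}du=e^{-h\cdot z}dz$. For fixed $R\ge1$, the set $\{\|\eta\|\le R\}$ has measure
$$
\asymp n^{-\lambda_g}L^{\dim\mathcal F}. \tag{11}
$$
For the lower bound, the set contains $L\mathcal F+[C,C+1]^d$ for large $C$.

For the upper bound we use the theorem of Hoffman (1952). It says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities, with a constant independent of their right-hand sides. Thus a point of our set with $h\cdot z\le2\lambda_gL+y$, where $y\ge0$, lies within $O(1+y)$ of $L\mathcal F$. This neighborhood has volume $O(L^{\dim\mathcal F}(1+y)^d)$. Summing over integers $y$ with weight $e^{-y}$ proves (11). If the program is infeasible, the set is empty for large $n$.

The upper bound in (9) holds for every large ball $\mathcal W$, so (11) is $O(v_n)$. In particular $\lambda_g(t)\ge\lambda(t)$ for all $t>0$.

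Define
$$
\omega=\sum_{i\text{ not tight}}u_i+\sum_{I\text{ not tight}}\|\eta_I\| .
$$
If $\omega\ge\varepsilon$ for a fixed $\varepsilon>0$, then some constraint that is not tight has slack $O(1)$ at $z$. Its slack on $\mathcal F$ is a nonzero affine function. For each fixed $y$, such points therefore occupy volume $o(L^{\dim\mathcal F})$ in the neighborhood above. By dominated convergence, $\{\|\eta\|\le R,\ \omega\ge\varepsilon\}$ has measure $o(v_n)$.

Controlling the region $\|\eta\|>R$ by (9), we conclude that, uniformly for bounded $\zeta$,
$$
\int\omega\,(1+\|\eta\|)^2e^{-\mathcal H}u^{h-\mathbf 1}du=o(v_n). \tag{12}
$$
If $\lambda_g(t)>\lambda(t)$, the same holds without the factor $\omega$, so the chart is negligible.

*Step 4: integration by parts.* We exclude the values of $t$ that equal another exponent, and those at which some finite $\lambda_g$ is not differentiable. We also exclude $t$ if, in some chart, $k_T$ is a linear combination of the normals of a set of other constraints, and these constraints together with that of $T$ have a common solution as equalities. Each such set determines at most one $t$. Only finitely many values are excluded.

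Consider a chart with $\lambda_g(t)=\lambda(t)$. Since $\lambda_g\ge\lambda$, we have $\lambda_g'(t)=\lambda'(t)$. If $T$ is tight, the exclusion provides a vector $\theta$ with $k_T\cdot\theta=1$ that is orthogonal to all other tight normals. If $T$ is not tight, take $\theta=0$.

Let $z$ be a relative interior point of $\mathcal F$. For small $\tau$ of either sign, $z+\tau\theta$ is feasible for the exponent $t+\tau$. Thus $2\lambda_g(t+\tau)\le2\lambda_g(t)+\tau\,h\cdot\theta$, and hence $h\cdot\theta=2\lambda'(t)$.

Let $D=\sum_i\theta_iu_i\,\partial/\partial u_i$. Since $\theta_i=0$ for tight $i$, we have
$$
D\psi_g=O(\omega),\qquad D\eta_I=(k_I\cdot\theta)\eta_I+O(\omega\|\eta_I\|).
$$
For bounded $\zeta$, it follows that $D\mathcal H=\mathcal E+O(\omega(1+\|\eta\|)^2)$, whether or not $T$ is tight.

The function $e^{-\mathcal H}\psi_gu^h$ vanishes on the boundary of the cube. Integration by parts gives
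$$
\int(D\mathcal H-h\cdot\theta)\,e^{-\mathcal H}\psi_g\,u^{h-\mathbf 1}du=\int(D\psi_g)\,e^{-\mathcal H}u^{h-\mathbf 1}du .
$$
By (12),
$$
\int(\mathcal E-2\lambda'(t))\,e^{-\mathcal H}\psi_g\,u^{h-\mathbf 1}du=o(v_n).
$$
Sum over the charts and divide by $e^{-F_n}\gtrsim v_n$. We obtain $\langle\mathcal E\rangle\to2\lambda'(t)$ uniformly for bounded $\zeta$, which proves (3). ∎
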